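# On the Number of Amplitude Levels Needed to Achieve Capacity under Polar Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polar receiver quantizes the phase of the received signal uniformly with $b_1$ bits and its magnitude with $b_2$ bits. For the average-power-limited additive white Gaussian noise (AWGN) channel with such a receiver, Bernardo, Zhu and Evans stated that capacity is achieved by amplitude phase shift keying (APSK) with at most $2^{b_2}$ amplitude levels, all using the same $2^{b_1}$ phases. We show that this statement is false in general, and we determine the correct universal bound. Capacity is always achieved by at most $2^{b_2}+1$ phase shift keying (PSK) rings, each with its own rotation, where the origin counts as a ring. The extra ring can be needed only inside a linear segment of the capacity–power curve. The bound is attained for every $b_2\ge1$ when the signal-to-noise ratio (SNR) exceeds an absolute constant and $b_1$ is large enough in terms of the SNR. In that regime there is an open set of magnitude thresholds for which every optimal input has at least $2^{b_2}+1$ amplitude levels and no common rotation of the rings is optimal. The constants defining the regime are not computed.

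**Index Terms.** Channel capacity, polar quantization, amplitude phase shift keying, cardinality bounds, AWGN.

## I. Introduction

Coarse analog-to-digital conversion lowers the power consumption of a receiver, but it also changes which signals should be sent. Once the output alphabet is finite, a finite constellation achieves capacity. Finding it is then a finite-dimensional problem, provided that its size and shape can be bounded in advance.

The basic bounds come from convexity. Witsenhausen [3] showed that $n$ mass points suffice for a peak-limited channel with $n$ outputs. For the real AWGN channel with an $n$-bin quantizer and an average power constraint, Singh, Dabeer and Madhow [4] obtained the bound $n+1$, although their computations never needed the last point. Koch and Lapidoth [5] showed that rare, strong symbols combined with a remote threshold are efficient at low SNR. More recently, Khan [6] determined low-power optimal inputs of one-bit multi-antenna channels, including PSK inputs for certain rotation-symmetric ones.

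The closest work is that of Bernardo, Zhu and Evans. After studying receivers that keep only the phase [2], they considered polar quantization in [1]. Their main theorem asserts two things for every quantizer and every SNR. First, $2^{b_2}$ amplitude levels suffice, so the power constraint costs no additional level. Second, all nonzero levels can use the same angles, namely the bisectors of the phase sectors.

In this paper we show that both assertions can fail, and we replace them by a theorem whose level count cannot be lowered (Theorem 1). The upper bound $2^{b_2}+1$ follows by combining the symmetrization of [1] with the convexity argument of [3], [4]. The main contribution is the matching lower bound. It holds for every $b_2\ge1$ and every sufficiently high SNR, for all large $b_1$ and suitable thresholds. In the same regime, with $b_2=1$, we also show that every rotation angle is optimal for some threshold (Theorem 2).

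The extra level has a concrete cause. As the radius of a ring grows, its best rotation can switch abruptly between the sector bisectors and the sector boundaries. An optimal ring cannot sit at a switching radius, so it passes that radius by splitting into two staggered rings. We detect the switches through a complex zero of the channel law, using the classical contour analysis of equispaced sums (see [8]). The only numerical input to the proof is the published location of the first two zeros of the complementary error function [10], [11].

## II. Problem Formulation and Main Result

The channel of [1] has a known nonzero gain, which can be removed by scaling and rotation. We therefore take
$$Z=X+N,\qquad \mathbb E|X|^2\le P,$$
where $P>0$ and the real and imaginary parts of $N$ are independent standard normal variables. The SNR is $P/2$.

Let $M=2^{b_1}$ and $K=2^{b_2}$, and fix thresholds $0=q_0<q_1<\dots<q_K=\infty$. The receiver observes $Y=(Y_1,Y_2)$, where $Y_1=m$ if $\arg Z$ is within $\pi/M$ of $2\pi m/M$, and $Y_2=k$ if $q_k\le|Z|<q_{k+1}$. The bisectors thus lie at the even multiples of $\pi/M$ and the boundaries at the odd multiples.

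Our arguments apply to all integers $M\ge2$ and $K\ge1$. Logarithms are natural, $j=\sqrt{-1}$, and $C(P)$ is the capacity. An input is *optimal* if it meets the power constraint and achieves $C(P)$.

**Definition 1.** For $0\le k<K$ and $a\ge0$, let
$$F_k(z)=\int_{q_k}^{q_{k+1}}re^{-r^2/2+zr}\,dr,\qquad g_k(a,\theta)=e^{-a^2/2}F_k(a\cos\theta),$$
$$g_k^M(a,\theta)=\frac M{2\pi}\int_{-\pi/M}^{\pi/M}g_k(a,\theta+s)\,ds,\qquad V_k(a)=\frac1{2\pi}\int_{-\pi}^{\pi}g_k(a,\theta)\,d\theta,$$
$$G_M(a,\theta)=\frac1M\sum_{m=0}^{M-1}\sum_{k=0}^{K-1}\big(g_k^M\log g_k^M\big)\Big(a,\theta-\frac{2\pi m}M\Big),\qquad \Gamma_M(a)=\max_\theta G_M(a,\theta).\tag{1}$$

Given $X=ae^{j\theta}$, the output $(m,k)$ has probability $g_k^M(a,\theta-2\pi m/M)/M$. Hence $V_k(a)$ is the conditional probability that $Y_2=k$, and
$$G_M(a,\theta)=\log M-H(Y\mid X=ae^{j\theta})\in[-\log K,\log M].$$
This function is even and $2\pi/M$-periodic in $\theta$.

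**Definition 2.** The *ring* with radius $a\ge0$ and rotation $\theta$ is the law of $ae^{j(\theta+2\pi m/M)}$ with $m$ uniform. The *amplitude levels* of an input are the points of the support of $|X|$, including $0$ if it belongs to the support. An input is *aligned* if, for some $\theta$, it is carried by the $M$ closed rays with angles $\theta+2\pi m/M$.

In these terms, [1, Theorem 1] asserts that an aligned mixture of at most $K$ rings is always optimal. Our main result is the following.

**Theorem 1.**

**(a)** *For all $M\ge2$, $K\ge1$, all thresholds and all $P>0$, a mixture of at most $K+1$ rings is optimal, and*
$$C(P)=\max\Big\{-\sum_{k}p_k\log p_k+\sum_{l=0}^{K}\beta_lG_M(a_l,\theta_l)\Big\},\qquad p_k=\sum_{l=0}^K\beta_lV_k(a_l).\tag{2}$$
*The maximum is over radii $a_l\ge0$, rotations $\theta_l$ and probability vectors $(\beta_l)$ with $\sum_l\beta_la_l^2\le P$. If $C$ is not affine in any neighborhood of $P$, then $K$ rings suffice.*

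**(b)** *There is an absolute constant $P_0$, and for each $P\ge P_0$ a number $M_0(P)$, with the following property. For every $M\ge M_0(P)$ and every $K\ge2$, the thresholds can be chosen so that every optimal input has at least $K+1$ amplitude levels and no optimal input is aligned. Both properties persist under sufficiently small changes of the thresholds and of $P$.*

Let $L(M,K,P)$ be the least integer $L$ such that, for every choice of thresholds, some optimal input has at most $L$ levels.

**Corollary 1.** *We always have $K\le L(M,K,P)\le K+1$. If $K\ge2$, $P\ge P_0$ and $M\ge M_0(P)$, then $L(M,K,P)=K+1$. For the thresholds of Theorem 1(b), the best rate with at most $K$ levels and the best rate of an aligned input are both strictly below $C(P)$.*

Two steps of [1] account for the discrepancy. In [1, Appendix C], an extreme point maximizing the Lagrangian is selected, but it need not satisfy the power constraint. In [1, Appendix D], the bisector is found to beat the boundary at every radius, whereas Proposition 2 below shows that the comparison can alternate.

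Section III proves part (a) and reduces part (b) to $K=2$. Section IV treats that case and completes the proofs.

## III. Deriving the Capacity-Achieving Input: Proof of Theorem 1(a)

### A. Reduction to the Amplitude Distribution

We first record a compactness property.

**Lemma 1.** *Fix $M$ and $K$. Optimal inputs exist. If the thresholds and the power converge to admissible values, every corresponding sequence of optimal inputs has a subsequence converging weakly to an optimal input for the limit. The aligned inputs form a weakly closed set, and so do the inputs with at most $n$ levels.*

*Proof.* Inputs of bounded power form a tight family, and power is weakly lower semicontinuous. The mutual information is weakly continuous, because there are finitely many outputs and their conditional probabilities are continuous. This gives existence.

The noise density is bounded, so a small change of the thresholds changes $I(X;Y)$ by an amount that is small uniformly over inputs. Also, $C$ is concave and hence continuous for $P>0$. This gives the second claim.

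For a convergent sequence of aligned inputs, pass to a subsequence along which the rotations converge; the limit is carried by the limiting rays. Finally, if a weak limit has $n+1$ distinct levels, disjoint neighborhoods of them eventually all carry mass. ∎

For a law $\nu$ on $[0,\infty)$, put $p_k(\nu)=\int V_k\,d\nu>0$ and
$$J(\nu)=-\sum_kp_k(\nu)\log p_k(\nu)+\int\Gamma_M\,d\nu.$$
The next lemma is the symmetrization of [1], with the rotation left free at each radius.

**Lemma 2.** *$C(P)$ is the maximum of $J(\nu)$ subject to $\int a^2d\nu\le P$. If $X$ is optimal, then the law of $|X|$ is a maximizer and $G_M(|X|,\arg X)=\Gamma_M(|X|)$ almost surely.*

*Proof.* If $|X|$ has law $\nu$, then
$$I(X;Y)=H(Y_2)+\big[H(Y_1\mid Y_2)-\log M\big]+\mathbb E\,G_M(|X|,\arg X)\le J(\nu).\tag{3}$$
The bracket vanishes for every mixture of rings. Equality therefore holds if, at each radius $a$, we use the ring whose rotation is the smallest nonnegative maximizer of $G_M(a,\cdot)$. ∎

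### B. Kuhn–Tucker Condition

Entropy is strictly concave, so all maximizers of $J$ share one vector $(p_k)$. Fix a supergradient $\mu\ge0$ of $C$ at $P$. The unquantized channel gives $C(P)\le\log(1+P/2)$, and $C(0)=0$. Hence
$$\mu\le P^{-1}\log(1+P/2)<\tfrac12.\tag{4}$$
The following condition is standard [7], [4].

**Lemma 3.** *For all $a\ge0$,*
$$\Gamma_M(a)-\sum_kV_k(a)\log p_k\le C(P)+\mu(a^2-P),\tag{5}$$
*with equality at every level of every optimal input. If $\mu>0$, every optimal input has power exactly $P$.*

*Proof.* Every law $\nu'$ of finite power satisfies $J(\nu')\le C(P)+\mu(\int a^2d\nu'-P)$. A maximizer $\nu$ therefore has $\mu(\int a^2d\nu-P)=0$, and it maximizes $J-\mu\int a^2$. Differentiating along $(1-s)\nu+s\delta_a$ at $s=0$ gives (5). The two sides of (5) are continuous and have equal $\nu$-integrals, so they agree on the support of $\nu$. ∎

### C. Upper Bound on the Number of Rings

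Let $\nu$ be a maximizer with support $\mathcal S$. The $\nu$-mean of the vector
$$(V_1(a),\dots,V_{K-1}(a),a^2)\in\mathbb R^K$$
lies in the convex hull of its values on $\mathcal S$. By Carathéodory's theorem, some law $\nu'$ on at most $K+1$ points of $\mathcal S$ has the same mean. By Lemma 3, $\Gamma_M$ is an affine function of this vector on $\mathcal S$, so $J(\nu')=C(P)$. Together with (3), this proves (2).

Now suppose that no maximizer has $K$ or fewer atoms. On the $K+1$ atoms of $\nu'$ there is a nonzero signed measure $\chi$ with $\int V_k\,d\chi=0$ for all $k$. Its total mass is zero, and we choose its sign so that $\Delta=\int a^2d\chi\le0$. As long as $\nu'+s\chi$ is nonnegative, Lemma 3 gives
$$J(\nu'+s\chi)=C(P)+s\mu\Delta.$$

If $\mu\Delta=0$, increasing $s$ until an atom disappears gives a maximizer with at most $K$ atoms, a contradiction. Thus $\Delta\ne0$, and $C(P+s\Delta)\ge C(P)+s\mu\Delta$ for small $s$ of either sign. The supergradient inequality gives the reverse bound, so $C$ is affine near $P$. This proves Theorem 1(a). ∎

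### D. Effect of an Additional Threshold

A remote threshold forces one more level. The reason is the efficiency of rare, strong symbols that is exploited in [5].

**Proposition 1.** *Fix $M$, $P$ and a magnitude quantizer with $K$ bins, and split its last bin at a new threshold $Q$. For all sufficiently large $Q$, the following hold.*

1. *If every optimal input of the old channel has at least $n$ levels, then every optimal input of the new channel has at least $n+1$.*
2. *If the old channel has no aligned optimal input, neither does the new one.*

*Proof.* Let $X_i$ be optimal for the new channel with $Q=Q_i\to\infty$. Since $\Pr(|Z|\ge Q)\le(P+2)/Q^2$, the new threshold increases the mutual information by $o(1)$, uniformly over admissible inputs. A subsequence of $X_i$ therefore converges weakly to an optimal input $X$ of the old channel. Claim 2 follows from Lemma 1.

For claim 1, suppose that each $X_i$ has at most $n$ levels. Take disjoint bounded neighborhoods of $n$ levels of $X$. Each eventually contains a level of $X_i$, so $|X_i|\le A$ for a constant $A$. The last bin then has probability at most $e^{-(Q-A)^2/2}$.

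At amplitude $a=Q+\sqrt Q$, the last bin has conditional probability at least $1-e^{-Q/2}$. Thus (4) and (5) give
$$(1-e^{-Q/2})\frac{(Q-A)^2}2\le\frac{\log(1+P/2)}P\,(Q+\sqrt Q)^2+O(1).$$
By the strict inequality in (4), this is false for large $Q$. ∎

## IV. Analysis of the $(b_1,1)$-bit Channel: Proof of Theorem 1(b)

In this section $K=2$ and $q=q_1$. We prove the following more precise statement.

**Theorem 2.** *There are compact intervals $\mathcal Q_-,\mathcal Q_+\subset(0,\infty)$ and a constant $P_0$ such that the following hold for each $P\ge P_0$ and all $M\ge M_0(P)$.*

1. *For each $q\in\mathcal Q_-$, all optimal inputs have the same amplitude law. It has an atom at $0$ and one or two further levels. For some $q\in\mathcal Q_-$ it has two further levels, and every optimal input uses one of them only on bisectors and the other only on boundaries.*
2. *For each $\vartheta\in[0,\pi/M]$ there is a $q\in\mathcal Q_+$ for which every optimal input has exactly one nonzero level, used only at the angles $\pm\vartheta$ modulo $2\pi/M$.*

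The constants are chosen in order: first $\mathcal Q_\pm$, then a radius $a_0$, then $P_0$, and finally $M_0(P)$.

### A. Complex Zeros of the Channel Law

**Lemma 4.** *There are constants $\xi,\eta>0$ such that the following holds for all large $q$. In the strip*
$$|\operatorname{Im}z|\le w(q):=\eta\Big(1+\frac1{2q^2}\Big),$$
*$F_0$ has no zeros and $F_1$ has exactly two, $z_*$ and $\bar z_*$. They are simple, lie in the interior of the strip, and depend continuously on $q$. As $q\to\infty$,*
$$z_*=q+\xi-j\eta+O(1/q),\qquad \arg F_1'(z_*)=-\eta q+o(1)\pmod{2\pi}.$$

*Proof.* See Appendix A. ∎

For large $a$, the corresponding zero of $g_1(a,\cdot)$ is
$$\theta_*=\alpha+j\gamma=\arccos\frac{z_*}a=\frac\pi2-\frac{z_*}a+O(a^{-3}),\tag{6}$$
and $\partial_a\theta_*=z_*/(a^2\sin\theta_*)$. Define
$$\kappa=-j\,\partial_\theta g_1(a,\theta_*)=jae^{-a^2/2}F_1'(z_*)\sin\theta_*.\tag{7}$$
By Lemma 4, $\lim_{a\to\infty}\operatorname{Re}\kappa/|\kappa|=\sin(\eta q)+o(1)$ as $q\to\infty$.

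Fix a sufficiently large integer $n_0$ and set
$$\mathcal Q_\pm=\{q:\ |\eta q-2\pi n_0\mp\pi/2|\le\pi/4\}.$$
Then $\operatorname{Re}z_*$ takes different values at the two endpoints of each interval. Moreover, there is $a_0\ge3$ such that, for $q\in\mathcal Q_\pm$ and $a\ge a_0$,
$$\begin{gathered}0<\alpha<\tfrac\pi2,\qquad 0<a\sinh\gamma<w(q),\qquad \partial_a\alpha>0,\qquad|\partial_a\theta_*|\le1,\\ \pm\operatorname{Re}\kappa\ge\tfrac12|\kappa|,\qquad 0<|\kappa|<\tfrac18a^{-4}.\end{gathered}\tag{8}$$

### B. Best Rotation at a Given Radius

By symmetry we can write $G_M(a,\theta)=\tilde G(a,u)$ with $u=\cos M\theta$. Bisectors correspond to $u=1$ and boundaries to $u=-1$. Put
$$\omega=\frac{\kappa}{|\kappa|}e^{jM\alpha},\qquad \rho=\frac{e^{-M\gamma}}M.$$

**Proposition 2.** *The function $\tilde G$ is smooth. As $M\to\infty$, uniformly for $q\in\mathcal Q_\pm$, $u\in[-1,1]$ and $a$ in any compact subset of $[a_0,\infty)$,*
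$$\partial_u\tilde G=\frac{4|\kappa|\rho}M\big[\operatorname{Re}\omega+o(1)\big],\tag{9}$$
$$\partial_u^2\tilde G=4\rho^2\big[\operatorname{Re}(\bar\kappa\omega^2)+o(1)\big],\tag{10}$$
$$\partial_a\partial_u\tilde G=4|\kappa|\rho\big[\operatorname{Re}(j\omega\,\partial_a\theta_*)+o(1)\big].\tag{11}$$

*Proof.* See Appendix B. ∎

On such a compact set, three facts follow for all large $M$.

**(A)** If $|\operatorname{Re}\omega|\ge1/10$, then $\partial_u\tilde G$ has the sign of $\operatorname{Re}\omega$ for all $u$. This is immediate from (9).

**(B)** If $|\operatorname{Re}\omega|\le1/8$ and $q\in\mathcal Q_\pm$, then $\mp\partial_u^2\tilde G\ge|\kappa|\rho^2/2$ for all $u$. Indeed, $|\omega^2+1|=2|\operatorname{Re}\omega|\le1/4$, so $\operatorname{Re}(\bar\kappa\omega^2)$ is within $|\kappa|/4$ of $-\operatorname{Re}\kappa$. Now use (8) and (10).

**(C)** If $\tilde G(a,1)=\tilde G(a,-1)$, then $\partial_a\tilde G(a,1)\ne\partial_a\tilde G(a,-1)$. Indeed, integrating (9) over $u$ gives $\omega=\pm j+o(1)$. The bracket in (11) is then $\mp\partial_a\alpha+o(1)$, which has one strict sign for all $u$.

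### C. Location of the Amplitude Levels

Let $\lambda=\log(p_1/p_0)$ and define
$$\Psi(t,u)=\tilde G(\sqrt t,u)+\lambda V_0(\sqrt t)-\mu t,\qquad (t,u)\in[\sqrt P,P^2]\times[-1,1].$$

**Proposition 3.** *There are constants $B$ and $P_0\ge a_0^4$ such that, for $P\ge P_0$, $M\ge M_0(P)$ and $q\in\mathcal Q_\pm$, the following hold.*

1. *Every optimal input has power $P$ and an atom at $0$ of mass at most $B/\log P\le1/2$. Its other levels lie in $[P^{1/4},P]$.*
2. *$\partial_t^2\Psi\le-1/(4t^2)$.*
3. *$(V_0(0)-V_0(a))/a^2$ is strictly decreasing on $[P^{1/4},P]$.*

*Proof.* See Appendix C. ∎

We take $M_0(P)$ large enough that (A)–(C) hold on $[P^{1/4},P]$. By Lemmas 2 and 3, if $X$ is optimal, then $(|X|^2,\cos(M\arg X))$ maximizes $\Psi$ almost surely on $\{X\ne0\}$.

**Lemma 5.** *After enlarging $P_0$ and $M_0(P)$, the following holds for $\mathcal Q=\mathcal Q_+$ and for $\mathcal Q=\mathcal Q_-$. Suppose that for each $q\in\mathcal Q$ all optimal inputs have the same single nonzero level $a(q)$. Then $a(q)$ is continuous, $P\le a(q)^2\le2P$, and $\omega$ takes both values $1$ and $-1$ along the curve $(a(q),q)$.*

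*Proof.* Proposition 3 gives $a(q)^2=P/(1-\beta_0)$, where $\beta_0\le B/\log P\le1/2$ is the mass at the origin. Continuity follows from Lemma 1, because the level $a(q)$ carries mass at least $1/2$. By (6), along the curve,
$$\sqrt P\,(\pi/2-\alpha)=\operatorname{Re}z_*(q)+O(1/\log P).$$
For large $P_0$, the values of $\alpha$ at the two ends therefore differ by at least $c/\sqrt P$, with $c>0$ independent of $M$. The argument of $\kappa$ varies by less than $\pi$, by (8). For large $M$, the point $\omega$ thus covers the whole unit circle. ∎

### D. Proof of Theorem 2

*Part 1.* Let $q\in\mathcal Q_-$. By (A) and (B), $\Psi(t,\cdot)$ is strictly monotone or strictly convex for every $t$. So all maximizers of $\Psi$ have $u=\pm1$. By strict concavity in $t$, there is at most one of each sign. This leaves at most two candidate nonzero levels $a_l$, common to all optimal inputs.

The masses $\beta_l$ of these levels satisfy
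$$\sum_l\beta_la_l^2=P,\qquad \sum_l\beta_l\big(V_0(0)-V_0(a_l)\big)=V_0(0)-p_0.$$
By part 3 of Proposition 3, these equations determine the masses. The optimal amplitude law is therefore unique.

Suppose that it has a single nonzero level $a(q)$ for every $q\in\mathcal Q_-$. By Lemma 5 and (A), the continuous function
$$q\mapsto\tilde G(a(q),1)-\tilde G(a(q),-1)$$
takes both signs, so it vanishes at some $q$. There, both $\Psi(\cdot,1)$ and $\Psi(\cdot,-1)$ are maximal at the interior point $a(q)^2$. Both derivatives then vanish, which contradicts (C).

Hence some $q\in\mathcal Q_-$ has two distinct nonzero levels. One of them is used only with $u=1$ and the other only with $u=-1$.

*Part 2.* Let $q\in\mathcal Q_+$, and let $(t,u)$ and $(t',u')$ both maximize $\Psi$. By (9), $\partial_u\Psi$ is exponentially small in $M$. Strong concavity in $t$ gives
$$\frac{(t-t')^2}{8P^4}\le\Psi(t,u)-\Psi(t',u)\le2\max|\partial_u\Psi|.$$
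Thus $M|t-t'|\to0$, and $\omega$ varies by $o(1)$ between $t$ and $t'$. For large $M$, one of the conditions in (A) and (B) therefore holds on the whole interval between them.

In case (A), $u=u'\in\{-1,1\}$, and then $t=t'$ by strict concavity. In case (B), (8) and (11) give $|\partial_t\partial_u\Psi|\le|\kappa|\rho$. The Hessian of $\Psi$ then has negative diagonal entries and determinant at least
$$|\kappa|\rho^2\Big(\frac1{8t^2}-|\kappa|\Big)>0.$$
It is negative definite along the segment joining the two maximizers, so they coincide.

Thus $\Psi$ has a unique maximizer $(t(q),u(q))$. Every optimal input puts mass at least $1/2$ on the corresponding points, so this maximizer is continuous in $q$ by Lemma 1. By Lemma 5 and (A), $u(q)$ takes the values $1$ and $-1$. It therefore also takes the value $\cos M\vartheta$. ∎

### E. Proof of Theorem 1(b) and Corollary 1

Part 1 of Theorem 2 gives a quantizer with $K=2$ for which every optimal input has three levels and is not aligned. Applying Proposition 1 another $K-2$ times gives the required thresholds for every $K$, with the same $M$ and $P$. Persistence under small perturbations follows from Lemma 1. This proves Theorem 1(b).

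Starting instead from one bin and $n=1$, Proposition 1 gives $L(M,K,P)\ge K$ for all $M$ and $P$. The other claims about $L$ follow from Theorem 1. The two restricted classes in Corollary 1 are weakly compact under the power constraint. Their best rates are therefore attained, and so are strictly below capacity. ∎

## V. Conclusion

The capacity of the polar-quantized AWGN channel is always achieved by at most $2^{b_2}+1$ separately rotated PSK rings. For every $b_2\ge1$, this is the smallest bound valid for all phase resolutions, thresholds and powers. The dimension of the optimization in (2) is still independent of $b_1$.

Our examples rest on an angular variation that is exponentially small in the number of sectors, and we do not claim that the rate loss is of practical size. We have not computed $P_0$ or $M_0(P)$. The results neither prove nor refute the statement of [1] for the resolutions $b_1\le4$ used in its numerical study, or for thresholds optimized jointly with the input. The smallest $b_1$ at which the extra level is needed remains to be found.

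## Appendix A: Proof of Lemma 4

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, extended to entire functions. We use the following published facts [10], [11]. The zeros of $\operatorname{erfc}$ form conjugate pairs and lie in $\pi/2<|\arg z|<3\pi/4$. In order of increasing modulus, the first two pairs are
$$-1.3548\ldots\pm1.9914\ldots j,\qquad -2.1770\ldots\pm2.6911\ldots j.$$
Every pair after the first therefore has $|\operatorname{Im}z|>|z|/\sqrt2>2$.

Since $\Phi(s)=\frac12\operatorname{erfc}(-s/\sqrt2)$, the only zeros of $\Phi$ in the strip $\Sigma=\{|\operatorname{Im}s|\le2\sqrt2\}$ are
$$\zeta=\xi-j\eta\quad\text{and}\quad\bar\zeta,\qquad \xi>0,\quad 0<\eta<2\sqrt2.$$
They are simple, because $\Phi'=\varphi$ has no zeros.

Define $S(z)=\int_0^\infty r\varphi(r-z)\,dr=\varphi(z)+z\Phi(z)$.

*Step 1: $S$ has no zeros in $\Sigma$.* We use an energy identity of the kind known as the Green transform [9]. Fix $y$ with $y^2\le8$, and let $v(x)=e^{z^2/4}S(z)$ with $z=x+jy$. From $S''+zS'-S=0$ we get $v''=(z^2/4+3/2)v$. Both $v$ and $v'$ have Gaussian decay as $x\to-\infty$.

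Suppose that $v(x_0)=0$. Multiply the equation by $\bar v$, integrate by parts and take real parts:
$$0=\int_{-\infty}^{x_0}\Big[|v'|^2+\Big(\frac{x^2-y^2}4+\frac32\Big)|v|^2\Big]dx=\int_{-\infty}^{x_0}\Big[\Big|v'+\frac x2v\Big|^2+\Big(2-\frac{y^2}4\Big)|v|^2\Big]dx.$$
Hence $v'+xv/2=0$ on $(-\infty,x_0]$. With $v(x_0)=0$ this forces $v\equiv0$, a contradiction.

*Step 2: there is $R>\xi$ such that, for large $q$, all zeros of $F_0$ and $F_1$ in $\Sigma$ satisfy $|\operatorname{Re}z-q|<R$.* Otherwise, for some $k$, there is a sequence of zeros $x+jy\in\Sigma$ of $F_k$ along which $q\to\infty$, $|x-q|\to\infty$ and $y$ converges.

The ratio $F_k(x+jy)/F_k(x)$ is the characteristic function, at $y$, of the law with density proportional to $r\varphi(r-x)$ on $[q_k,q_{k+1})$. Along a subsequence, one of three cases occurs.

- The distance from $x$ to the interval tends to infinity. After translation by the nearest endpoint, the law tends to a point mass.
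- The point $x$ lies in the interval, and its distance to the endpoints tends to infinity. After translation by $x$, the law tends to the standard normal law.
- We have $k=0$, and $x$ has a finite limit. The limiting characteristic function is a nonzero multiple of $S(x+jy)$, evaluated at the limits of $x$ and $y$.

In each case the limiting characteristic function is nonzero at the limit of $y$; the third case uses Step 1. Characteristic functions converge locally uniformly under weak convergence, so we have a contradiction.

*Step 3: the zeros near $q$.* Put $z=q+s$ and $\epsilon=1/q$. Direct integration gives
$$\epsilon\varphi(z)F_1(z)=\Phi(s)+\epsilon S(s),\qquad \epsilon\varphi(z)F_0(z)=\Phi(-s)-\epsilon S(-s)+\epsilon S(-z).\tag{12}$$
On the rectangle $s\in\Sigma$, $|\operatorname{Re}s|\le R$, the last term is $O(e^{-q^2/4})$. By Rouché's theorem, each $F_k$ has exactly one conjugate pair of zeros there for large $q$, and these zeros are simple.

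Let $s(\epsilon)=\zeta+\delta$ be the analytic solution of $\Phi(s)+\epsilon S(s)=0$ with $s(0)=\zeta$. Dividing this equation by $\varphi(\zeta)$ and expanding gives
$$\delta-\frac\zeta2\delta^2+\frac{\zeta^2-1}6\delta^3+\epsilon+\frac\epsilon2\delta^2=O(\epsilon^4).$$
Therefore
$$s(\epsilon)=\zeta-\epsilon+\frac\zeta2\epsilon^2-\frac{\zeta^2+2}3\epsilon^3+O(\epsilon^4),\qquad |\operatorname{Im}s(\pm\epsilon)|=w(q)\mp\frac23\xi\eta\epsilon^3+O(\epsilon^4).$$

By (12), the pair for $F_1$ is $z_*=q+s(\epsilon)$ and its conjugate. The pair for $F_0$ is $q-s(-\epsilon)+O(e^{-q^2/4})$ and its conjugate. For large $q$ we have $w(q)<2\sqrt2$, the first pair lies strictly inside the strip of the lemma, and the second lies outside it.

Finally, $\Phi(s)=-\varphi(s)/z_*$ at $s=s(\epsilon)$. Differentiating (12) then gives
$$F_1'(z_*)=(q-1/z_*)\,e^{qz_*-q^2/2}.$$
Since $\operatorname{Im}z_*=-\eta+O(q^{-2})$, the argument of this number is $-\eta q+o(1)$. ∎

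## Appendix B: Proof of Proposition 2

All estimates below are uniform on the given compact set of pairs $(a,q)$. Let $c_n(a)$ be the $n$th Fourier coefficient of the smooth even function $\sum_kg_k^M\log g_k^M$. The average in (1) retains only the frequencies divisible by $M$. Hence
$$\tilde G(a,u)=c_0(a)+2\sum_{i\ge1}c_{iM}(a)T_i(u),\tag{13}$$
where $T_i$ is the Chebyshev polynomial of degree $i$. The coefficients and their $a$-derivatives decay faster than any power of $i$, so $\tilde G$ is smooth.

Define $\tau$ by $a\sinh\tau=w(q)$, so that $\gamma<\tau$ by (8). In the rectangle $|\operatorname{Re}\theta|\le\pi$, $0\le\operatorname{Im}\theta\le\tau$, we have $|\operatorname{Im}(a\cos\theta)|\le w(q)$. By Lemma 4, $g_0$ has no zeros there, and $g_1$ has only the simple interior zeros $\theta_*$ and $-\bar\theta_*$.

On compact sets, $g_k^M-g_k$ and its derivatives are $O(M^{-2})$. By Rouché's theorem, for large $M$ the function $g_0^M$ has no zeros in the rectangle, and $g_1^M$ has only the simple zeros
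$$\theta_M=\theta_*+O(M^{-2})\quad\text{and}\quad-\bar\theta_M.$$

Cut the rectangle vertically from each zero to the top side, and continue $\log g_1^M$ from the real axis. Its value on the right of each cut exceeds its value on the left by $2\pi j$. It is uniformly bounded on the top side, which can be reached by paths of bounded length that stay away from the zeros.

Let $\psi$ be $g_1^M$ or $\partial_ag_1^M$, and move the contour of the Fourier integral to the top side and around the cuts. The two vertical sides cancel by periodicity. The two cuts give conjugate contributions, because $\psi(-\bar\theta)=\overline{\psi(\theta)}$. We obtain
$$\frac1{2\pi}\int_{-\pi}^{\pi}\psi\log g_1^M\,e^{jn\theta}d\theta=-2\operatorname{Re}\Big[e^{jn\theta_M}\!\int_0^{\tau-\operatorname{Im}\theta_M}\!\psi(\theta_M+js)e^{-ns}ds\Big]+O(e^{-n\tau}).\tag{14}$$
The remaining terms of $c_n$ and $\partial_ac_n$ come from periodic functions analytic in the whole rectangle, and they contribute $O(e^{-n\tau})$.

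By (7), and by differentiating the identity $g_1(a,\theta_*)=0$ in $a$,
$$g_1^M(a,\theta_M+js)=-\kappa s+O(s^2+sM^{-2}),$$
$$(\partial_ag_1^M)(a,\theta_M+js)=-j\kappa\,\partial_a\theta_*+O(s+M^{-2}).$$
Substituting in (14) gives, for $n\ge M$,
$$c_n=\frac2{n^2}\Big[\operatorname{Re}\big(\kappa e^{jn\theta_M}\big)+O\big(M^{-1}|e^{jn\theta_M}|\big)\Big],$$
$$\partial_ac_n=\frac2n\Big[\operatorname{Re}\big(j\kappa\,\partial_a\theta_*\,e^{jn\theta_M}\big)+O\big(M^{-1}|e^{jn\theta_M}|\big)\Big].$$

For $n=M$ and $n=2M$ we may replace $\theta_M$ by $\theta_*$ within these error terms. For all $i\ge1$ we have $|c_{iM}|+|\partial_ac_{iM}|=O((2e^{-M\gamma})^i)$. Since $|T_i'|\le i^2$ and $|T_i''|\le i^4$ on $[-1,1]$, (13) yields
$$\partial_u\tilde G=2c_M+O(e^{-2M\gamma}),\qquad \partial_u^2\tilde G=8c_{2M}+O(e^{-3M\gamma}),\qquad \partial_a\partial_u\tilde G=2\partial_ac_M+O(e^{-2M\gamma}).$$
The identities $\kappa e^{jM\alpha}=|\kappa|\omega$ and $\kappa e^{2jM\alpha}=\bar\kappa\omega^2$ now give (9)–(11). ∎

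## Appendix C: Proof of Proposition 3

Constants in this appendix depend only on $\mathcal Q_\pm$.

*Step 1: the limit $M\to\infty$.* Let
$$G_\infty(a)=\sum_k\frac1{2\pi}\int_{-\pi}^\pi g_k\log g_k\,d\theta.$$
Jensen's inequality on each sector gives $\Gamma_M\le G_\infty$, with equality at $a=0$. By convergence of Riemann sums, $G_M$ and its first two $a$-derivatives converge to those of $G_\infty$. The convergence is uniform in $\theta$, in $q\in\mathcal Q_\pm$ and in bounded $a$.

Call a function of $t=a^2$ *negligible* if it and its first two derivatives are $O(e^{-ct})$ as $t\to\infty$, for some $c>0$. For real $x$ and $i=1,2$, the moments $F_k^{(i)}(x)/F_k(x)$ are $O(1+|x|^i)$, and $|\log F_k(x)|=O(1+x^2)$. So for $a\ge1$, the functions $g_k$ and $g_k\log g_k$ and their first two $a$-derivatives are $O(a^4g_k)$.

We have $g_0=O(e^{-a^2/2+qa})$ for all $\theta$, and $g_1=O(ae^{-a^2/4})$ for $\pi/4\le|\theta|\le\pi$. These parts of $G_\infty$ are therefore negligible, and so is $V_0$. In particular, $(V_0(0)-V_0(\sqrt t))/t$ has a negative derivative for large $t$. This proves claim 3.

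For $|\theta|\le\pi/4$, (12) shows that $g_1$ equals $\sqrt{2\pi}\,a\cos\theta\,e^{-a^2\sin^2\theta/2}$ with a uniformly negligible relative error. Substituting $s=a\sin\theta$, we find that, up to a negligible term,
$$G_\infty(\sqrt t)=\frac12\int_{|s|\le\sqrt{t/2}}\varphi(s)\big[\log(2\pi(t-s^2))-s^2\big]ds.$$
The endpoint terms that arise on differentiating are exponentially small. Hence, for large $t$,
$$G_\infty(\sqrt t)=\tfrac12\log t+O(1),\qquad \frac{d^2}{dt^2}G_\infty(\sqrt t)\le-\frac1{3t^2}.\tag{15}$$

*Step 2: the multipliers.* Take $P$ large, and then $M$ so large that $|G_M-G_\infty|\le1$ for $a\le P$. For all $a$ we have $\Gamma_M(a)\le\frac12\log(1+a^2)+O(1)$. Using Jensen's inequality for the upper bound and a single ring for the lower bound, Lemma 2 gives
$$C(P')=\tfrac12\log P'+O(1),\qquad 1\le P'\le P^2.\tag{16}$$
Apply the supergradient inequality at $P'=P/2$, and at $P'=\Lambda P$ for a large constant $\Lambda$. This gives $1/\Lambda\le\mu P=O(1)$. In particular, every optimal input has power $P$.

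Let $X$ be optimal, and put $\beta_0=\Pr(|X|<P^{1/4})$. For $t\ge0$,
$$\tfrac12\log(1+t)\le\tfrac12\log P+\frac{1+t}P+1-\tfrac14(\log P)\,\mathbf 1\{t<\sqrt P\}.$$
Taking expectations at $t=|X|^2$ and using Lemma 2 and (16) gives $\beta_0=O(1/\log P)$. Consequently $p_0\le\beta_0+O(e^{-c\sqrt P})<1/2$, and so $\lambda>0$.

By Lemma 3, every level maximizes
$$f(a)=\Gamma_M(a)+\lambda V_0(a)-\mu a^2,$$
and
$$\max f=C(P)-\mu P+\log p_1=\tfrac12\log P+O(1).$$
Evaluating $f$ at $0$ gives $\lambda=O(\log P)$. This rules out $p_0=O(e^{-c\sqrt P})$, so $\beta_0>0$.

For $t\ge\sqrt P$, we now have $\lambda\,\partial_t^2V_0(\sqrt t)=O(e^{-ct}\log t)$. Claim 2 follows from (15) and the convergence in Step 1.

*Step 3: the levels.* For $a>P$ and large $P$,
$$f(a)\le\log a+O(\log P)-a/\Lambda<0,$$
so there is no level above $P$.

Let $a<P^{1/4}$ be a level. Then
$$\lambda V_0(a)\ge\max f-\Gamma_M(a)\ge\tfrac14\log P-O(1).$$
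Thus $\lambda\ge\frac15\log P$. Since $\lambda=O(\log P)$, the value $V_0(a)$ is bounded below by a positive constant. Hence $a\le A$ for a constant $A$.

The function $G_\infty$ extends smoothly and evenly to negative $a$. So on $[0,A]$,
$$\Gamma_M(a)\le G_\infty(a)\le\Gamma_M(0)+B_1a^2$$
for a constant $B_1$. The derivative formula for the Marcum $Q$-function reads $V_0'(a)=-qe^{-(a^2+q^2)/2}I_1(aq)$, and the modified Bessel function satisfies $I_1(x)\ge x/2$. Hence $V_0(a)\le V_0(0)-c_1a^2$ on $[0,A]$, for a constant $c_1>0$. It follows that
$$0\le f(a)-f(0)\le(B_1-c_1\lambda)a^2,$$
which forces $a=0$ when $P$ is large. So $\beta_0$ is the mass of an atom at the origin, and claim 1 follows. ∎
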